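# Fractal junctions in convex differential inclusions of elliptic type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dirichlet problem for the inclusion $\Delta u\in V$ with a quadratic tracking cost, where $V\subset\mathbb R^n$ is compact and convex. The junction of the optimal solution is the boundary of the open region in which the adjoint function vanishes. For some large $n$ we construct a set $V$ and smooth data in a disc for which the junction is a Koch-type Jordan curve of Hausdorff dimension greater than one. Near this curve the target is zero, and zero is interior to $V$. We also prove that in $d$ variables the junction has dimension at most $d-\varepsilon_d$ wherever the target is $C^2$ and its Laplacian is interior to $V$. The number $\varepsilon_d>0$ depends only on $d$. For $d\ge2$, the supremum of the dimensions of such junctions over all $n$ and $V$ therefore lies strictly between $d-1$ and $d$.

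*Keywords:* Elliptic differential inclusion; Singular control; Free boundary; Hausdorff dimension; Sufficient conditions; Nash–Moser theorem

## 1. Introduction

This paper concerns the shape of optimal solutions of elliptic differential inclusions. Mahmudov [13] derived optimality conditions for $\Delta u\in F(u,x)$ with vector-valued $u$ and a cost depending only on the state. The simplest case of his linear example is to minimize $\int|u-z|^2$ subject to $\Delta u\in V$. Where the adjoint function is nonzero, the control $\Delta u$ lies on $\partial V$. In an open region where it vanishes, the control is singular and $u=z$. To describe the optimal solution one must know the surface separating these regimes, which we call the junction.

For a scalar function of one variable this is Fuller's problem [10,20]. With a triangular control set its trajectories can be chaotic [21], but they still enter the singular regime at a single point. In several variables, singular regions are often excluded by an assumption on the adjoint function [7,8]. Finite perimeter and regularity of bang–bang interfaces have been proved for particular problems [5,9].

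Where $z=0$, the adjoint function locally minimizes $\int\frac12|\Delta p|^2+M(p)$, with $M$ the support function of $V$. This resembles the obstacle problem, whose free boundary has locally finite $(d-1)$-dimensional measure [6]; see [1] for a vector version. One might therefore expect that convexity and constant data make the junction a hypersurface, at least near some of its points. We show that this is false for systems, and that a weaker bound holds uniformly in the system.

In Section 2 the problem and its optimality conditions are stated.

In Section 3 we prove that the junction has dimension at most $d-\varepsilon_d$ wherever $z\in C^2$ and $\Delta z\in\operatorname{int}V$. The proof combines an energy argument of the kind used by Bernis [2] with an alternative modelled on Bourgain's bound for harmonic measure [4].

In Section 4 we reverse the usual order: the adjoint function is constructed first and $V$ afterwards. Singular minimizers were obtained in this order in [14,17]. The maximum condition leads to an equation for a stress tensor, which we solve by Nash's method [11,15]. The idea of prescribing a stress tensor and realizing it with many components is due to Tao [18], who used it for wave equations.

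In Section 5 we construct an adjoint function with a straight junction for which the maximum condition is strict. It passes through successively higher frequencies, as do the counterexamples to unique continuation going back to Pliś [16].

In Section 6 the junction is bent at every scale. This gives the main result, Theorem 6.1: for one large $n$, every dimension slightly greater than one occurs in the plane, for a suitable $V$. The bending recalls Wolff's snowflakes [19]. The number of components is very large, and we do not decide whether a scalar problem can have a fractal junction when $\Delta z\in\operatorname{int}V$.

## 2. Basic notions and statement of the problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded smooth domain and $V\subset\mathbb R^n$ a nonempty compact convex set. Let $z$ be bounded and measurable, and let $\beta$ be Lipschitz. Problem $(P_V)$ is the following problem in $H^1(\Omega;\mathbb R^n)$:

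$$\text{minimize}\quad J(u)=\frac12\int_\Omega|u-z|^2dx$$
$$\text{subject to}\quad \Delta u\in V\ \text{ a.e. in }\Omega,\qquad u=\beta\ \text{ on }\partial\Omega .$$

By weak compactness and strict convexity it has a unique solution. The next standard statement contains the conditions of [13, Theorem 5.1] for this problem.

**Proposition 2.1.** *A feasible $\tilde u$ is optimal if and only if the solution $u^*\in H^1_0$ of $\Delta u^*=z-\tilde u$ satisfies*

$$\langle u^*,\Delta\tilde u\rangle=\max_{v\in V}\langle u^*,v\rangle\quad\text{a.e. in }\Omega. \tag{2.1}$$

**Proof.** For feasible $u$, Green's formula gives

$$J(u)-J(\tilde u)=\frac12\int|u-\tilde u|^2+\int\langle u^*,\Delta\tilde u-\Delta u\rangle .$$

This proves sufficiency. For necessity, apply it to $\tilde u+\epsilon(u-\tilde u)$, where $\Delta u$ is any measurable map into $V$, and let $\epsilon\downarrow0$. □

Both $\tilde u$ and $u^*$ are continuous in $\Omega$ and belong to $H^2_{\rm loc}$.

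**Definition 2.1.** The *singular region* is $Z=\operatorname{int}\{u^*=0\}$. The *junction* is $\Gamma=\Omega\cap\partial Z$.

**Hypothesis (H)** on an open set $U\subset\Omega$: $z\in C^2(U)$ and $\Delta z(x)\in\operatorname{int}V$ for $x\in U$.

**Remark 2.1.** Without (H) the question is trivial. Take $V=[-1,1]$, a smooth $\tilde u$ with $\Delta\tilde u=1$, any smooth $u^*\ge0$ vanishing on $\partial\Omega$, and $z=\tilde u+\Delta u^*$. Then (2.1) holds, and the zero set of $u^*$ in $\Omega$ is an arbitrary relatively closed set.

We identify $\mathbb C$ with $\mathbb R^2$. All inner products and tensor products are real.

## 3. An upper bound for the dimension of the junction

**Theorem 3.1.** *For every $d\ge2$ there is $\varepsilon_d>0$ with the following property. Let $U\subset\mathbb R^d$ be open, and let $y,p\in C(U;\mathbb R^n)\cap H^2_{\rm loc}$ satisfy*

$$\langle p,\Delta y\rangle\ge\rho|p|,\qquad|\Delta p+A(x)y|\le K|p|\quad\text{a.e.}, \tag{3.1}$$

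*where $\rho,K>0$ and $A(x)$ is a continuous, symmetric, positive definite matrix. Then $\Gamma=U\cap\partial\operatorname{int}\{p=0\}$ has locally finite Hausdorff measure of dimension $d-\varepsilon_d$.*

*In particular, this holds for the junction of $(P_V)$ in any open set where (H) is satisfied.*

For the last assertion take $y=\tilde u-z$ and $p=u^*$. Then (3.1) holds locally, by (2.1).

The theorem is local. Near $x_0$, replace $(y,p)$ by $(A(x_0)^{1/2}y,A(x_0)^{-1/2}p)$. Then apply the scaling $(\ell^{-2}y(x_0+\ell x),\ell^{-4}p(x_0+\ell x))$ with $\ell$ small. With a new $\rho$, we may assume that

$$\langle p,\Delta y\rangle\ge\rho|p|,\qquad|\Delta p+y|\le\tfrac14|y|+|p| \tag{3.2}$$

near the closure of $3Q_0$. Here $Q_0$ is the unit cube centred at the origin, and $3Q$ is the concentric triple of $Q$. Put $m(Q)=\int_{3Q}|p|^2$.

**Lemma 3.1.** *For each cube $Q\subset Q_0$ of side $\ell$,*

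$$\rho\ell^4\int_Q|p|+\ell^2\int_Q|\nabla p|^2\le C_d\,m(Q). \tag{3.3}$$

*If $Q$ meets $\Gamma$, then $m(Q)\ge c_d\rho^2\ell^{d+8}$.*

**Proof.** We prove (3.3) for every cube with $3Q\subset3Q_0$. Scaling preserves (3.2), so let $\ell=1$. Let $\zeta$ be a cutoff supported in $3Q$ and equal to one on $Q$. With norms in $L^2(3Q)$, integration by parts gives

$$\rho\int\zeta^4|p|\le\int\langle y,\Delta(\zeta^4p)\rangle\le-\tfrac34\|\zeta^2y\|^2+C_d\|\zeta^2y\|\big(\|p\|+\|\zeta\nabla p\|\big),$$

$$\|\zeta\nabla p\|^2\le C_d\|p\|\big(\|p\|+\|\zeta^2y\|\big).$$

Young's inequality yields (3.3).

For $\ell\le1$, let $N(x,\ell)$ be $\ell^{-4-d/2}$ times the $L^2$ norm of $p$ on the cube of side $\ell$ centred at $x$. Apply the inequality $\|f\|_2\le\delta\|\nabla f\|_2+C_\delta\|f\|_1$ on the unit cube to the rescaled $|p|$. By (3.3),

$$N(x,\ell/3)\le\tfrac12N(x,\ell)+C'_d\rho^{-1}N(x,\ell)^2 .$$

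If $N(x,\ell)\le\rho/(2C_d')$, iteration gives $p(x)=0$. Thus $N(x,\ell)\ge\rho/(2C'_d)$ on the closure of $\{p\ne0\}$, which contains $\Gamma$. □

**Proof of Theorem 3.1.** Put $h=4\cdot3^d$ and $\Lambda=3^{h(d+8)}$. Call a triadic subcube $Q$ of $Q_0$ meeting $\Gamma$ *doubling* if $m(Q)\le\Lambda\int_Q|p|^2$. We claim that there is $k=k(d)$ such that every doubling $Q$ has a triadic subcube $Q^\circ$, of side $3^{-k}\ell(Q)$, for which $\Gamma\cap Q^\circ$ is covered by triadic cubes $R_i\subset Q^\circ$ with

$$\sum\ell(R_i)^{d-1}\le\tfrac12\ell(Q^\circ)^{d-1}. \tag{3.4}$$

Let $f=|p|$. By Lemma 3.1, some subcube $Q^\circ$ of this size satisfies

$$\int_{Q^\circ}f^2>0,\qquad\ell(Q)^2\int_{Q^\circ}|\nabla f|^2\le C_d\Lambda\int_{Q^\circ}f^2 .$$

Dilate $Q^\circ$ to a unit cube and normalize $\|f\|_2=1$. Then $\|\nabla f\|_2^2\le C_d\Lambda9^{-k}$, so the mean of $f$ is at least $1/2$ for large $k$. The means over triadic cubes shrinking to a point $x\in\Gamma$ tend to zero. By Poincaré's inequality, the means over $R$ and over a child of $R$ differ by at most $C(\ell(R)^{2-d}\int_R|\nabla f|^2)^{1/2}$. Hence some $R\ni x$ satisfies $\int_R|\nabla f|^2\ge c_d\ell(R)^{d-1}$. The maximal cubes with this property are disjoint, and they satisfy (3.4) when $k$ is large.

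We now define successors, always discarding cubes that miss $\Gamma$. The successors of a doubling cube are the $R_i$ and the subcubes of side $3^{-k}\ell(Q)$ other than $Q^\circ$. The successors of any other cube are its $3^d$ children.

For a cube $R$ reached from $Q_0$, let $\nu(R)$ count the steps from a nondoubling cube to its central child. Such a step divides $m$ by at least $\Lambda$, and no step increases $m$. Lemma 3.1 gives $3^{h\nu(R)}\le C/\ell(R)$, with $C$ independent of $R$. Therefore

$$W(R):=\ell(R)^{d-2\varepsilon}3^{-\varepsilon h\nu(R)}\ge C^{-\varepsilon}\ell(R)^{d-\varepsilon}.$$

For $\varepsilon\le1/2$, the sum of $W$ over the successors of $Q$ is at most $W(Q)$ times

$$3^{2k\varepsilon}\big(1-\tfrac123^{-kd}\big)\qquad\text{or}\qquad3^{2\varepsilon}\big(1-3^{-d}+3^{-d-h\varepsilon}\big),$$

according as $Q$ is doubling or not. Both numbers are less than one for a small $\varepsilon=\varepsilon_d$. Each generation covers $\Gamma\cap Q_0$, its sides tend to zero, and $\sum\ell(R)^{d-\varepsilon_d}$ stays bounded. □

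**Remark 3.1.** The proof uses only (3.1). It therefore applies also to extremals of nonconvex inclusions that satisfy these two inequalities.

## 4. Reduction of the optimality conditions to an equation for the stress tensor

From now on we work in the plane. For a map $p$ into $\mathbb R^n$ we write $w=-\Delta^2p$.

**Lemma 4.1.** *Let $Z$ be the inside of a Jordan curve in an open disc $\Omega$. Let $p\in C^{3,1}(\overline\Omega;\mathbb R^n)$ vanish on $\overline Z$ and be smooth and nowhere zero on $D=\overline\Omega\setminus\overline Z$. Put $\nu=p/|p|$. Suppose that for some $\rho>0$ and all $x,x'\in D$,*

$$\langle\nu(x),w(x)\rangle\ge\rho,\qquad\langle\nu(x),w(x)-w(x')\rangle\ge\frac\rho2|\nu(x)-\nu(x')|^2 . \tag{4.1}$$

*Then $\tilde u=-\Delta p$ solves a problem $(P_V)$ in which $\partial V$ is $C^{1,1}$, $0\in\operatorname{int}V$, the data $z,\beta$ are smooth, and $z=0$ near $\overline Z$. The zero set of its adjoint function in $\Omega$ is $\overline Z$.*

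**Proof.** Let $V$ be the sum of the closed ball of radius $\rho$ about the origin and the closed convex hull of $\{0\}\cup\{w(x)-\rho\nu(x):x\in D\}$. As an outer parallel body, $V$ has a $C^{1,1}$ boundary. It contains $w(D)$, and (4.1) says that $w(x)$ maximizes $\langle\nu(x),\cdot\rangle$ on $V$.

Choose a smooth $\zeta$ that is positive in $\Omega$, zero on $\partial\Omega$ and one near $\overline Z$. Put

$$u^*=\zeta p,\qquad z=-\Delta((1-\zeta)p),\qquad\beta=\tilde u|_{\partial\Omega}.$$

Then $\Delta u^*=z-\tilde u$. Also $\Delta\tilde u=w$, which vanishes a.e. on $\overline Z$. Proposition 2.1 applies. □

Condition (4.1) forces $\langle p,dw\rangle=0$. We call a smooth map with this property *balanced*. For a Riemannian metric $\mathfrak g$, with all operators taken in that metric, define the symmetric tensors

$$T_{\mathfrak g}[p]_{ij}=\langle\partial_ip,\partial_j\Delta p\rangle+\langle\partial_jp,\partial_i\Delta p\rangle-\Big(\langle\nabla p,\nabla\Delta p\rangle+\tfrac12|\Delta p|^2+\langle p,\Delta^2p\rangle\Big)\mathfrak g_{ij},$$

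$$\mathcal A_{\mathfrak g}\Phi=(\Delta\Phi)\mathfrak g-\nabla^2\Phi .$$

If $\mathfrak g$ is locally Euclidean, direct differentiation gives $\operatorname{div}T_{\mathfrak g}[p]=\langle p,dw\rangle$ and $\operatorname{div}\mathcal A_{\mathfrak g}\Phi=0$. In that case $p$ is balanced whenever

$$T_{\mathfrak g}[p]=\mathcal A_{\mathfrak g}\Phi \tag{4.2}$$

for some scalar function $\Phi$. Replacing $(\mathfrak g,p,\Phi)$ by $(r^2\mathfrak g,r^4p,r^6\Phi)$ multiplies both sides by $r^6$.

Let $B\subset\mathbb R^2$ be a compact domain with smooth boundary. Denote by $C_0^\infty(B)$ the smooth functions vanishing to infinite order on $\partial B$, and by $\mathfrak e$ the Euclidean metric. A map $\varphi$ is *free* if its fifteen partial derivatives of orders $0,\dots,4$ are linearly independent at each point.

**Lemma 4.2.** *Let $\varphi_0$ be free on $B$. On a neighbourhood of $(\mathfrak e,\varphi_0,0)$ in $C^\infty\times C^\infty\times C_0^\infty$ there is a continuous map $(\mathfrak g,\varphi,f)\mapsto h\in C_0^\infty(B)$, vanishing at that point, such that*

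$$T_{\mathfrak g}[\varphi+h]=T_{\mathfrak g}[\varphi]+f .$$

*Here $f$ is a symmetric tensor and $h$ has the same target as $\varphi$.*

**Proof.** We use the Nash–Moser theorem in the following form [12, Part III, Theorem 1.1.3]. If the derivative of a smooth tame map between tame Fréchet spaces has a smooth tame family of right inverses, then the map has a smooth local right inverse through any given point. The spaces $C^\infty(B)$ and $C_0^\infty(B)$ are tame, and nonlinear differential operators are smooth tame maps [12, Part II, §§1.3, 2.2].

Apply this to

$$(\mathfrak g,\varphi,h)\mapsto\big(\mathfrak g,\varphi,T_{\mathfrak g}[\varphi+h]-T_{\mathfrak g}[\varphi]\big).$$

Its derivative is triangular, so it suffices to find a right inverse of $DT_{\mathfrak g}$ at a free map $p$.

Take variations $v$ with $\langle v,\partial^\mu p\rangle\equiv0$ for $|\mu|\le3$. Differentiating these identities shows that $\langle\partial^{\mu'}v,\partial^\mu p\rangle$ vanishes for $|\mu+\mu'|\le3$. For $|\mu+\mu'|=4$ it equals $(-1)^{|\mu'|}\langle v,\partial^{\mu+\mu'}p\rangle$. Consequently

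$$DT_{\mathfrak g}[p]v=-4S-(\operatorname{tr}_{\mathfrak g}S)\,\mathfrak g,\qquad S_{ij}=\mathfrak g^{kl}\langle v,\partial_{ijkl}p\rangle .$$

The right side is an invertible function of $S$, and contraction maps symmetric 4-tensors onto symmetric 2-tensors. By freeness, the orthogonality conditions together with this formula form a surjective linear algebraic system for $v$ at each point. Its solution of least norm is linear in the prescribed tensor, with coefficients smooth in $\mathfrak g$ and in the 4-jet of $p$. This is a smooth tame right inverse preserving $C_0^\infty(B)$. □

## 5. Adjoint functions with a straight junction

Let $H=\{(s,t):t>0\}$. We shall choose a large even integer $b\ge10$ and then a large $L\ge8$. Put

$$Q_*=[0,L]\times[1/b,1],\qquad Q_*'=\{\xi:\operatorname{dist}(\xi,Q_*)\le1/(2b)\}.$$

The *cell* $Q=(j,k)\in\mathbb Z^2$, of *level* $j$, is the image of $Q_*$ under $\gamma_Q(s,t)=b^{-j}(s+kL,t)$. The cells tile $H$. The *normalized restrictions* of $p$ and $w$ are

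$$p_Q=b^{4j}p\circ\gamma_Q,\qquad w_Q=w\circ\gamma_Q\quad\text{on }Q'_* .$$

Each map considered below is smooth and has finitely many different normalized restrictions. Convergence of maps means convergence of these restrictions in $C^\infty$, uniformly in $Q$.

Cells $(j,k)$ and $(j',k')$ are *congruent* if $j\equiv j'\pmod4$ and $k\equiv k'\pmod{b^3}$. A map is *periodic* if its normalized restrictions to congruent cells coincide.

For $\xi\in Q_*$ and $\eta\in H$ define the *gap*

$$G(Q,\xi,\eta)=\langle p_Q(\xi),w_Q(\xi)-w(\eta)\rangle .$$

The triple $(Q,\xi,\eta)$ is *near* if $\eta=\gamma_{Q'}(\xi')$ with $Q'$ congruent to $Q$ and $|\xi-\xi'|\le1/(2b)$. Otherwise it is *far*.

**Definition 5.1.** A map $p$ is *strict*, with constant $c>0$, if

1. $\langle p_Q,w_Q\rangle\ge c$ on $Q_*$ for every $Q$;
2. $G\ge c$ for far triples;
3. $G\ge c|\xi-\xi'|^2$ for near triples.

A strict map is balanced, by the third condition with $Q'=Q$.

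**Lemma 5.1.** *Let $(p',p'')$ be strict with constant $c$, and let $p''$ be periodic. Suppose that $p''_\epsilon\to p''$, that $p''_\epsilon$ is periodic, and that $(p',p''_\epsilon)$ is balanced. Then $(p',p''_\epsilon)$ is strict with constant $c/2$ for small $\epsilon$.*

**Proof.** Only near triples need attention. The difference of the two gaps does not involve $p'$, so by periodicity it may be computed with $Q'=Q$. Both gaps then vanish at $\xi'=\xi$, together with their gradients in $\xi'$. Their difference is therefore $o(1)|\xi-\xi'|^2$. □

Put $m(\lambda)=\lambda(\lambda-1)(\lambda-2)(\lambda-3)$, so that $\partial_t^4t^\lambda=m(\lambda)t^{\lambda-4}$. Our first building block distinguishes heights.

**Lemma 5.2.** *For arbitrarily large even $b$ there are integer multiples $\tau_1,\tau_2$ of $\tau_0=\pi/(2\log b)$ and numbers $a_1,a_2,a_3>0$ such that the map*

$$P(t)=t^4\big(a_1t^{i\tau_1},a_2t^{i\tau_2},a_3\big)\in\mathbb R^5$$

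*satisfies $\langle P(t),-P''''(t')\rangle=t^4k(\log(t'/t))$, where*

$$k(0)>0,\qquad k''(0)<0,\qquad k(\sigma)<k(0)\ \text{ for }\sigma\notin(4\log b)\mathbb Z .$$

*The contribution of the first component to $k'(0)$ is nonzero.*

**Proof.** The argument of $-m(4+i\tau)$ is

$$\omega(\tau)=\sum_{l=1}^4\arctan(\tau/l)-\pi .$$

We have $m(4+i\sqrt5)=-126$, $\omega(\sqrt5)=0$ and $\omega'(\sqrt5)=50/63$. Take $b$ with $\sqrt5\notin\tau_0\mathbb Z$; one of any two consecutive large even integers has this property. Let $\tau_1<\sqrt5<\tau_2$ be consecutive multiples of $\tau_0$, and put $\sigma_l=-\omega(\tau_l)/\tau_l$. Then $\sigma_2<0<\sigma_1$ and

$$k(\sigma)=\sum_{l=1}^2a_l^2|m(4+i\tau_l)|\cos\tau_l(\sigma-\sigma_l)-24a_3^2 .$$

Since $50\sqrt5/63<\pi$, for large $b$ we have

$$\sigma_1-\sigma_2<\pi\tau_0/(\tau_1\tau_2). \tag{5.1}$$

In particular $k''<0$ on $[\sigma_2,\sigma_1]$. The two cosines have nonzero derivatives of opposite signs at zero. Choose $a_1,a_2$ so that $k'(0)=0$, and then $a_3$ so small that $k(0)>0$.

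Given $\sigma$, let $d_l$ be its distance from the nearest maximum point of the $l$-th cosine. The difference of these two points lies in $\sigma_1-\sigma_2+2\pi\tau_0(\tau_1\tau_2)^{-1}\mathbb Z$. By (5.1), $d_1+d_2\ge\sigma_1-\sigma_2$.

Equality occurs only if $\sigma\in[\sigma_2,\sigma_1]$ modulo $2\pi/\tau_0=4\log b$, and then strict concavity applies. Otherwise there is $\tilde\sigma\in[\sigma_2,\sigma_1]$ with $|\tilde\sigma-\sigma_l|\le d_l$ for $l=1,2$, one inequality being strict. Then $k(\sigma)<k(\tilde\sigma)\le k(0)$. □

The other building blocks must be switched off at small heights, so that their coordinates can be used again. This has to be done without losing the sign of $\langle v,-\Delta^2v\rangle$.

Fix a smooth $A_0\ge0$ on $(0,\infty)$ with $A_0(\sigma)=\sigma^{-2}$ for $\sigma\le1/2$ and $A_0=0$ for $\sigma\ge1$. For a small absolute constant $\delta$, put $A(\sigma)=A_0(\delta\sigma)$ and

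$$\Theta(\sigma)=\exp\Big(-(1+i)\int_\sigma^\infty A\Big)\ \ (\sigma>0),\qquad\Theta(\sigma)=0\ \ (\sigma\le0).$$

This function is smooth and equals one for $\sigma\ge1/\delta$. We require $\log b\ge1/\delta$.

Fix a smooth cutoff $\chi$ equal to one on $(0,1]$ and zero on $[2,\infty)$. Let $h:\mathbb R\to[b^{-2},2]$ be smooth, equal to $b^{-2}$ on $[-1,2]$ and to $2$ outside $(-2,3)$. With $\lambda=5/2+i$, define the *wave* $X$ and the *label* $Y$ by

$$X(s,t)=q(t)\otimes e^{2\pi is/(b^3L)},\qquad q(t)=\chi(t)t^\lambda\Theta(\log(b^2t)),$$

$$Y(s,t)=\chi(t)t^\lambda\Theta\big(\log(t/h(s/L))\big).$$

Both are supported in $b^{-2}\le t\le2$. The label vanishes unless $-2L<s<3L$. It equals $t^\lambda$ on $[-L,2L]\times[1/b,1]$, where we call it *full*.

**Lemma 5.3.** *There are absolute constants $\delta$ and $C_0\ge1$ such that, for $L$ large depending on $b$, both $v=X$ and $v=Y$ satisfy*

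$$\langle v,-\Delta^2v\rangle\ge t^{-4}|v|^2\ \ (t\le1),\qquad|\langle v,\Delta^2v\rangle|\le C_0\ \ (t\ge1). \tag{5.2}$$

*The first inequality also holds for $t^{4\kappa}v$ and $\Delta_{\mathfrak g}$, provided $\kappa$ and the 3-jet of $\mathfrak g-\mathfrak e$ at the point are smaller than a constant depending on $b,L$.*

**Proof.** Consider a point with $t\le1$ and $v\ne0$. Let $W=1+A(\sigma)$, where $\sigma$ is the argument of $\Theta$. On the complex factor $q$ or $Y$, the operator $t\partial_t$ acts as multiplication by $\Lambda=3/2+(1+i)W$. Since $|A^{(l)}|\le C\delta^lW^{l+1}$ for $l\le3$, the operator $t^4\partial_t^4$ acts as multiplication by $m(\Lambda)+O(\delta W^4)$. Also

$$\operatorname{Re}m(\Lambda)=-4W^4+9/16 .$$

Thus $\langle v,-\partial_t^4v\rangle\ge3t^{-4}W^4|v|^2$ for small $\delta$.

Every derivative of $v$ of order at most four is bounded by $C(b)W^4|v|$. If it involves $s$, there is an additional factor $1/L$. This proves the first inequality and its perturbed form.

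For $1\le t\le2$, the pure $t$-derivatives up to order four have absolute bounds, and the other derivatives are at most $C(b)/L$. This proves the second inequality. □

Fix $b>C_0$ as in Lemma 5.2, and then fix $L$.

Finally, let $\chi_1$ be smooth, positive on $(1/(4b),4)$ and zero elsewhere. Put

$$\varphi(s,t)=\chi_1(t)\big(t^ae^{2\pi ils/L}\big)_{0\le a\le4,\ 1\le l\le3}.$$

This map is free where $\chi_1>0$. Indeed, its six real trigonometric factors span the solutions of an ordinary differential equation of order six, so they realize every 4-jet in $s$. Their products with polynomials in $t$ realize every 4-jet in $(s,t)$.

The *copy of level $j$* of a function $v$ is $b^{-4j}v(b^js,b^jt)$. We place copies in *slots*, that is, in orthogonal summands of the target space. Copies sharing a slot will have disjoint supports and are added together. The stress tensor is then the sum of the stress tensors of the copies.

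Let $\mathbf X$ consist of all copies of $X$, in four slots indexed by $j\bmod4$. Let $\boldsymbol\varphi$ consist of two families of all copies of $\varphi$, numbered $0$ and $1$, each with four slots indexed in the same way. The map $\boldsymbol\varphi$ is periodic.

**Proposition 5.1.** *There are $\epsilon_1,\epsilon_2>0$ and a periodic $\widetilde P(t)$ such that*

$$p^0=(\widetilde P,\epsilon_1\mathbf X,\epsilon_2\boldsymbol\varphi)$$

*is strict. Moreover $T_{\mathfrak e}[p^0]=\mathcal A_{\mathfrak e}\Phi_0$ for a smooth $\Phi_0(t)$ with $\Phi_0(b^4t)=b^{24}\Phi_0(t)$.*

**Proof.** We first make $p^0$ balanced for all small $\epsilon_1,\epsilon_2\ge0$. Its pieces depend on $t$ alone or have the form $f(t)\otimes e^{i\mu s}$. Hence $\langle p^0,\partial_sw\rangle=0$.

Obtain $\widetilde P$ from $P$ by replacing $a_1$ by $a_1+a_0$ and $a_3$ by $a_3+a(\log t)$. Here $a_0\in\mathbb R$, and $a$ has period $4\log b$ and mean zero. With $\partial=d/d\log t$, the equation $t^{-3}\langle p^0,\partial_tw\rangle=0$ reads

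$$(a_3+a)\,\partial(\partial+1)(\partial+2)(\partial+3)(\partial+4)a-c_1(2a_1a_0+a_0^2)=\epsilon_1^2f_1+\epsilon_2^2f_2 .$$

The functions $f_1,f_2$ are smooth and have period $\log b$, and $c_1\neq0$ by Lemma 5.2. The linearization in $(a,a_0)$ at zero is an isomorphism from periodic $C^5$ functions of mean zero, times $\mathbb R$, onto periodic continuous functions. The implicit function theorem gives a solution. By the equation, it is smooth and depends continuously on $(\epsilon_1,\epsilon_2)$ in $C^\infty$.

Next let $\epsilon_2=0$, and write $\xi=(s,t)$ and $\eta=\gamma_Q(s',t')$. Since $w$ is invariant under dilation by $b^4$, we may assume $|\log(t'/t)|\le2\log b$. If $|t-t'|\le1/(2b)$, all copies involved occupy different slots, and

$$G=G_0(t,t')+\epsilon_1^2\sum_{l=-1}^1e_l(t,t')\big(1-\cos b^l\vartheta\big),\qquad\vartheta=\frac{2\pi(s'-s)}{b^3L}.$$

Here $G_0$ is the gap for $s'=s$, and

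$$e_l(t,t')=b^{-4l}\langle q(b^lt),\hat q(b^lt')\rangle,\qquad\hat q=-\big(\partial_t^2-4\pi^2b^{-6}L^{-2}\big)^2q .$$

Because $p^0$ is balanced, Lemma 5.2 gives $G_0\ge c|t-t'|^2$, uniformly for small $\epsilon_1$. By (5.2),

$$e_{-1}(t,t')\ge c|q(t/b)|^2-C|q(t/b)||t-t'|\ge-C'|t-t'|^2,$$

$$e_0(t,t)-b^2|e_1(t,t)|\ge b^{-1}-C_0b^{-2}>0 .$$

Use $1-\cos b\vartheta\le b^2(1-\cos\vartheta)$. There is $\delta_1>0$ such that, for all small $\epsilon_1$,

$$G\ge c|t-t'|^2+c\epsilon_1^2(1-\cos\vartheta)\qquad\text{if }|t-t'|\le\delta_1 .$$

If $|t-t'|\ge\delta_1$, then $G$ has a positive lower bound for small $\epsilon_1$, by Lemma 5.2. So does $\langle p^0_Q,w_Q\rangle$. Thus $p^0$ is strict. Fix such an $\epsilon_1>0$. Lemma 5.1 then allows a small $\epsilon_2>0$.

The tensor $T=T_{\mathfrak e}[p^0]$ is diagonal, depends only on $t$, and is $O(t^4)$. Its divergence is zero, so $T_{tt}=0$. Take $\Phi_0(t)=\int_0^t(t-t')T_{ss}(t')\,dt'$. □

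## 6. Optimal solutions with a fractal junction and the multidimensional case

**Theorem 6.1.** *There are an integer $n$ and a number $\alpha_0>1$ with the following property. For every $\alpha\in(1,\alpha_0)$ there is a problem $(P_V)$ in the unit disc, with $z,\beta\in C^\infty$, such that:*

1. *$V\subset\mathbb R^n$ has a $C^{1,1}$ boundary and $0\in\operatorname{int}V$;*
2. *the junction $\Gamma$ is a Jordan curve in the open disc, the singular region $Z$ is its inside, and $z=0$ near $\overline Z$;*
3. *every subarc of $\Gamma$ has Hausdorff dimension $\alpha$;*
4. *the optimal state is $C^{1,1}$, and the optimal control is zero in $Z$ and is smooth, with values in $\partial V$, outside $\overline Z$.*

**Proof.** *Step 1. The curve and its collar.* Let $K$ be a large multiple of $b^6$, and let $\theta>0$ be small. Define $r$ and $\kappa<0$ by

$$r=(b-2+2\cos\theta)^{-1}=b^{-1-\kappa}.$$

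Start with a regular $K$-gon of side $L$, with vertices $R_0e^{-2\pi ik/K}$. Repeatedly replace each side by a polygonal line of $b$ segments, each $r$ times as long. The two middle segments make angles $\theta$ and $-\theta$ with the old side, and the others lie along it.

Parametrize the $j$-th polygon so that its $k$-th side corresponds affinely to $Lb^{-j}[k,k+1]$. The parametrizations converge uniformly to a $KL$-periodic map $\phi:\mathbb R\to\mathbb C$. A vertex is of one of four *kinds*: a vertex of the initial polygon, the foot of a bump, the top of a bump, or a straight vertex. Its kind determines its turning angle, and neither changes in later polygons.

Choose a complex $\varrho\in C_c^\infty(-1,1)$ with $\int\varrho=1$ and $\int\sigma\varrho(\sigma)d\sigma=i$. In the manner of Beurling and Ahlfors [3], put

$$\Psi(s,t)=\int\phi(s+t\sigma)\varrho(\sigma)\,d\sigma .$$

For $Q=(j,k)$ with $j\ge0$, let $S_Q$ be the complex affine map taking $[0,L]$ to the $k$-th side of the $j$-th polygon. Its ratio is $r^j$. As $\theta\to0$ and $K\to\infty$, all turning angles and relative bump heights tend to zero. Hence, uniformly in $Q$,

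$$S_Q^{-1}\circ\Psi\circ\gamma_Q\,(s,t)\to s+it, \tag{6.1}$$

locally uniformly on $\overline H$ and in $C^\infty_{\rm loc}(H)$. Also

$$\Psi(s,t)-(R_0+t)e^{-2\pi is/(KL)}\to0\quad\text{uniformly for }0\le t\le1. \tag{6.2}$$

It follows that $\Psi$ is injective on $(\mathbb R/KL\mathbb Z)\times[0,1]$ for small $\theta$ and $1/K$. Indeed, (6.2) separates points whose $s$-coordinates differ by more than $3L$ modulo $KL$. For any other two distinct points, take the largest $j\ge0$ with $\max(t_1,t_2,|s_1-s_2|/(3L))\le b^{-j}$, and normalize by a nearby cell of level $j$. The points are then in a fixed compact set. Either they are at least $1/(2b)$ apart, or both have height at least $1/(2b)$. In both cases (6.1) separates them.

For $t_1=t_2=0$ this argument also gives

$$c|s_1-s_2|^{1+\kappa}\le|\phi(s_1)-\phi(s_2)|\le C|s_1-s_2|^{1+\kappa}\qquad(|s_1-s_2|\le3L).$$

Thus $\Gamma=\phi(\mathbb R)$ is a Jordan curve whose subarcs have dimension $\alpha=1/(1+\kappa)$. This number is continuous in $\theta$ and tends to one from above as $\theta\to0$.

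Let $Z$ be the inside of $\Gamma$, and let $\Omega$ be the disc of radius $R_0+b^{-4}/2$ about the origin. By (6.2), $\overline Z\subset\Omega$. A point of $\overline\Omega\setminus\overline Z$ has different winding numbers with respect to $\Psi(\cdot,0)$ and $\Psi(\cdot,b^{-4})$. Therefore

$$\overline\Omega\setminus\overline Z\subset\Psi(\{0<t<b^{-4}\}). \tag{6.3}$$

Let $\mathfrak g=\Psi^*\mathfrak e$. When this metric is used, we put $w=-\Delta_{\mathfrak g}^2p$ and normalize by

$$\mathfrak g_Q=r^{-2j}\gamma_Q^*\mathfrak g,\qquad p_Q=r^{-4j}p\circ\gamma_Q .$$

By (6.1), $\mathfrak g_Q\to\mathfrak e$ in $C^\infty_{\rm loc}(H)$, uniformly in $Q$.

*Step 2. Labels and correction of the stress.* Congruent cells may now carry different metrics. We use labels to tell them apart.

The *colour* of $(j,k)$ is $(j\bmod4,\ k\bmod b)$. For $j\ge0$, its *type* consists of $j\bmod4$, $k\bmod b^6$, and the kinds of the vertices $k-3b,\dots,k+3b$ of the $j$-th polygon. The type determines the colour. The number of possible types does not depend on $\theta$ or $K$. The subdivision rule gives:

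**(T1)** The type of $(j,k)$ determines the type of each child $(j+1,bk+l)$, $0\le l<b$.

Give each cell $E$ of level $j\ge0$ the label $b^{-4j}Y\circ\gamma_E^{-1}$. Let $\mathbf Y$ consist of these labels, with one slot for each possible type. Labels of the same colour have disjoint supports. For small $\epsilon>0$ put

$$\hat p=t^{4\kappa}(p^0,\epsilon\mathbf Y),\qquad\Phi=t^{6\kappa}\Phi_0,\qquad f=\mathcal A_{\mathfrak g}\Phi-T_{\mathfrak g}[\hat p].$$

The target dimension $n$ is now fixed.

Choose a compact domain $B\subset(-L/2,3L/2)\times(1/(4b),4)$ with smooth boundary and a function $\psi\in C_c^\infty(\operatorname{int}B)$ such that $\sum_Q\psi\circ\gamma_Q^{-1}=1$ on $H$. For each $Q=(j,k)$ with $j\ge2$, apply Lemma 4.2 to

$$\big(\mathfrak g_Q,\ \epsilon_2t^{4\kappa}\varphi,\ \psi\,r^{-6j}\gamma_Q^*f\big).$$

These data tend uniformly to $(\mathfrak e,\epsilon_2\varphi,0)$ as $(\epsilon,\theta,1/K)\to0$, so we obtain solutions $h_Q$. Add $r^{4j}h_Q\circ\gamma_Q^{-1}$ to $\hat p$, in the slot of the level $j$ copy of $\varphi$ from family $k\bmod2$. Call the result $p$.

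Corrections in the same slot have disjoint supports, so their effects on the stress add up. Thus (4.2) holds for $t<b^{-2}/4$. There $p$ is balanced and $KL$-periodic in $s$.

From now on we consider only points with $t<b^{-4}$. The cells $Q,Q'$ that occur in triples then have level at least three. They have the following property.

**(T2)** If $Q$ and $Q'$ have the same type, then on $Q_*'$ we have $\mathfrak g_Q=\mathfrak g_{Q'}$, and $p_Q$ differs from $p_{Q'}$ only in the slots of the labels.

Indeed, if $Q$ has level $j$, only corrections of levels $j-1,j,j+1$ reach $\gamma_Q(Q_*')$. Their data do not depend on the slots of the labels. They involve copies of level at least $j-3$, which are invariant under a shift by $b^6$ cells of level $j$. They involve the metric only through the turning angles recorded in the type. Equal data give equal corrections.

*Step 3. The gap before bending.* Carry out Step 2 with $\mathfrak g=\mathfrak e$ and $\kappa=0$, keeping the same types. Call the result $p^\flat$ and its gap $G^\flat$.

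Let $\bar p$ be the same map with the labels placed by colour instead of type. This version can be defined on all of $H$, using all levels. Its labels are periodic, since those meeting $\gamma_Q(Q_*')$ have level at least $j-2$. Its corrections are periodic too, since now $f$ is $-\epsilon^2$ times the stress of the labels, and only labels of level at least $j-3$ enter the relevant data. By Lemma 5.1, $\bar p$ is strict with a constant $c_*$ independent of small $\epsilon$. Denote its gap by $\bar G$.

For far triples,

$$G^\flat=\bar G+O(\epsilon^2)\ge c_*/2 . \tag{6.4}$$

Consider a near triple, with $Q$ of level $j$, $\xi=(s,t)$ and $\ell=|\xi-\xi'|$. The map $\gamma_{Q'}\gamma_Q^{-1}$ takes every cell $E$ of level at least $j-2$ to a cell $E'$ of the same colour. Call $E$ *unmatched* if its label is nonzero at $\gamma_Q(\xi)$ and the types of $E$ and $E'$ differ. Such a cell has level $j-1$, $j$ or $j+1$, and there are at most five on each level.

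Let $v_E$ be the normalized restriction to $Q$ of the label of $E$, and let $\omega_E=-\Delta^2v_E$. Placing labels by type removes exactly the cross terms of unmatched cells. Hence

$$G^\flat=\bar G+\epsilon^2\Sigma,\qquad\Sigma=\sum_{E\text{ unmatched}}\langle v_E(\xi),\omega_E(\xi')\rangle .$$

For $E$ of level $j-1$ or $j$, inequality (5.2) gives

$$\langle v_E(\xi),\omega_E(\xi')\rangle\ge t^{-4}|v_E(\xi)|^2-C|v_E(\xi)|\ell\ge\tfrac12t^{-4}|v_E(\xi)|^2-C'\ell^2 . \tag{6.5}$$

For $E$ of level $j+1$, the same term is at least $-C_0b^{-4}-C\ell\ge-2C_0b^{-4}-C'\ell^2$. These constants do not depend on $\epsilon$ or $K$.

Call the triple *separated* if some unmatched cell of level $j$ has a full label at $\gamma_Q(\xi)$. For that cell $t^{-4}|v_E(\xi)|^2=t\ge1/b$. Thus

$$\Sigma\ge\frac1{2b}-\frac{10C_0}{b^4}-C\ell^2\ge\frac1{4b}-C\ell^2 .$$

Since $\bar G\ge c_*\ell^2$, for small $\epsilon$ we obtain

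$$G^\flat\ge\epsilon^2/(4b)\quad\text{for separated triples.} \tag{6.6}$$

Suppose that a near triple is not separated. The label of $Q$ is full on $Q$, so $Q$ and $Q'$ have the same type. Moreover, no cell of level $j+1$ is unmatched. Otherwise its parent would have a full label at $\gamma_Q(\xi)$ and would be unmatched by (T1).

*Step 4. The gap after bending.* Fix a small $\epsilon$, and then take $\theta$ and $1/K$ small. By (6.1) and the continuity in Lemma 4.2, $p_Q-p^\flat_Q$ and $w_Q-w_Q^\flat$ tend to zero in $C^\infty$, uniformly in $Q$. Consequently $\langle p_Q,w_Q\rangle$ keeps a positive lower bound, and so does $|p_Q|$. By (6.4) and (6.6), the gap $G$ of $p$ has a positive lower bound on all far or separated triples.

It remains to treat near triples that are not separated. Both $p$ and $p^\flat$ are balanced, and $G^\flat=\bar G$ when $Q'=Q$. Taylor's formula therefore gives

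$$G(Q,\xi,\gamma_Q(\xi'))\ge\tfrac12c_*\ell^2 .$$

By (T2),

$$G(Q,\xi,\gamma_{Q'}(\xi'))=G(Q,\xi,\gamma_Q(\xi'))+\epsilon^2\Sigma ,$$

where $v_E$ now includes the factor $t^{4\kappa}$ and $\omega_E=-\Delta_{\mathfrak g_Q}^2v_E$. Only levels $j-1$ and $j$ occur in $\Sigma$. For them (6.5) remains valid, by the last assertion of Lemma 5.3, with constants independent of $\epsilon$. If $\epsilon$ was chosen small enough, we conclude that

$$G\ge\tfrac14c_*\ell^2+\tfrac12\epsilon^2\sum_{E\text{ unmatched}}|v_E(\xi)|^2 .$$

Property (T2) also gives

$$|p_Q(\xi)-p_{Q'}(\xi')|^2\le C\ell^2+C\epsilon^2\sum_{E\text{ unmatched}}|v_E(\xi)|^2 .$$

Since $|p_Q|$ is bounded above and below, the gap dominates the squared distance between the corresponding unit vectors. Thus (4.1) holds, with some $\rho>0$, for all pairs of points with $0<t<b^{-4}$.

*Step 5. Conclusion.* Using (6.3), transport $p$ by $\Psi$ to $\overline\Omega\setminus\overline Z$, and extend it by zero to $\overline Z$. On the image of a cell of level $j$, its derivatives of order $l\le4$ are $O(r^{(4-l)j})$. Those of order at most three therefore tend to zero at $\Gamma$, and those of order four are bounded. Hence the extension belongs to $C^{3,1}(\overline\Omega)$.

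Apply Lemma 4.1 and rescale to the unit disc. With $K$ fixed and large, every sufficiently small $\theta>0$ is allowed. This gives every $\alpha$ in an interval $(1,\alpha_0)$. □

**Corollary 6.1.** *For $d\ge2$, let $\alpha_d$ be the supremum of the Hausdorff dimension of $\Gamma\cap U$ over all $n$, all problems $(P_V)$ in $d$ variables, and all open sets $U$ on which (H) holds. Then*

$$d-1<\alpha_d<d .$$

**Proof.** The upper bound is Theorem 3.1. For $d=2$ the lower bound is Theorem 6.1.

For $d\ge3$, regard the map $p$ just constructed as a function on the unit ball of $\mathbb R^d$ depending only on $x_1,x_2$. Repeat the proof of Lemma 4.1 with $\zeta=1$ on a smaller concentric ball $U$ containing $\Gamma\times\{0\}$. The data are $C^{1,1}$, and $z=0$ in $U$. The junction in $U$ contains the product of $\Gamma$ and a $(d-2)$-dimensional cube, so its dimension is at least $d-2+\alpha$. □

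**Remark 6.1.** In Theorem 6.1 the set $V$ depends on $\alpha$. We do not claim that the example persists under perturbation of the data. We do not know the value of $\alpha_d$, or whether fractal junctions occur under (H) when $V$ is an interval, a Euclidean ball or a polytope.
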